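# SIS diffusion with a single hyperedge: ordered endemic states and chaotic thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a strongly connected graph, the susceptible-infected-susceptible (SIS) process with shared resources has only one stable equilibrium. We ask how much changes when exactly one three-body hyperedge is added, for instance when two populations jointly contaminate one resource. We first show that the equilibria are always finite in number and totally ordered. The dynamics between them can be much richer. Given $L$ smooth flows on closed manifolds, we construct a weighted network with one hyperedge, one resource, undirected pairwise contacts and equal recovery rates, whose stable equilibria are the healthy state and exactly $L$ endemic states. The $j$th threshold between consecutive stable states contains an invariant manifold that attracts nearby threshold solutions. This manifold carries the $j$th flow, up to an arbitrarily small error, a change of time scale and one additional rotating phase. In particular, the model has positive topological entropy on an open set of parameters, although almost every solution converges. The networks are large and their transmission rates are strongly heterogeneous.

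**Key words.** SIS model, shared resource, hypergraphs, monotone systems, basin boundary, chaos

**AMS subject classifications.** 05C65, 34C12, 37D10, 37N25, 92D30

## 1. Introduction

Networked SIS models describe the spreading of diseases and information among interacting groups. With pairwise transmission on a strongly connected graph, their long-run behavior is simple: either the infection dies out, or every outbreak approaches the same endemic equilibrium [14]. This remains true for the SIWS model, in which the pathogen also travels through shared resources such as water [17].

Group interactions change this picture, since the healthy state and an endemic state can then both be stable [10, 3]. Kiss, Iacopini, Simon and Georgiou [13] found multistability of endemic states with four-body interactions, and suggested that raising the order further would give arbitrarily many states. Kiss, Bick and Simon [12] obtained such multistability from two populations, each with its own three-body term. These results concern equilibria and their bifurcations.

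Cui, Liu, Jardón-Kojakhmetov and Cao [5] introduced the SIWS model on a directed hypergraph, where a resource may itself belong to a hyperedge. They proved bistability and, for generic parameters, convergence of almost all solutions. They describe the model as free of chaos, and leave the domains of attraction undetermined.

We ask about the smallest possible departure from a graph in their model: *what can one hyperedge do?* Without that hyperedge there is a single stable state. One might therefore expect, at worst, a bistable switch whose threshold is the stable manifold of a saddle.

Monotonicity does not decide the question. It excludes chaotic attractors in the full state space [8], but Smale [19] showed that competitive systems, and hence their cooperative time reversals, can contain arbitrary dynamics. Smale is free to choose the nonlinearity in every equation. Here the nonlinearities are fixed, all rates are nonnegative, and only one term lies outside the pairwise model.

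Our construction uses center manifolds to realize vector fields, as Poláčik [18] and Faria and Magalhães [6] did for parabolic and delay equations. It also uses the classical rewriting of polynomial equations as quadratic ones [11]. The main new difficulty is that a saturating node supplies only concave nonlinearities. We overcome it by encoding the desired dynamics in the amplitudes of an oscillation, where concavity is no longer a restriction. We know of no earlier proof of chaos for the autonomous single-virus mean-field SIS or SIWS model, with any number of hyperedges.

The contributions are organized as follows. Sections 2 and 3 give the tools and the model.

In section 4, we prove that with one hyperedge the equilibria form a finite chain, for every admissible choice of rates.

In section 5, we prove the main result, Theorem 5.4. The chain can contain any number of stable states. Each threshold between consecutive ones can carry an approximate copy of any flow on a closed manifold, extended by a rotating phase.

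In section 6, we deduce robust chaos, which also occurs on an undirected simplicial complex with a single triangle and node-dependent rates.

## 2. Preliminaries

*Notation.* For vectors, $a\le b$ is the componentwise order, $a<b$ means $a\le b$ and $a\ne b$, and $a\ll b$ means strict inequality in every component. We write $[a,b]=\{z:a\le z\le b\}$. The unit vectors are $\mathbf e_j$, the all-ones vector is $\mathbf 1$, and $S^1=\mathbb R/2\pi\mathbb Z$. The bracket $[i=j]$ equals $1$ if $i=j$ and $0$ otherwise. An equilibrium is *nondegenerate* if its Jacobian is nonsingular. Closed manifolds are compact, connected and without boundary. Throughout, an integer $r\ge2$ and a number $0<\varepsilon<1$ are fixed arbitrarily.

A closed invariant $C^r$ manifold of a flow is a *normally hyperbolic invariant manifold* (NHIM) if there are constants $C$ and $0\le r\Gamma_0<\Gamma_1$ with the following properties. Tangent vectors grow by at most $Ce^{\Gamma_0|t|}$. The normal bundle splits into two invariant subbundles, contracted by $Ce^{-\Gamma_1|t|}$ in forward and backward time respectively. The dimension of the second subbundle is the *index*. The definition for a diffeomorphism is the same with integer $t$.

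We use three standard facts [7, 9].

**(F1) Persistence.** A NHIM of a smooth flow or diffeomorphism has a neighborhood $U$ such that every sufficiently $C^r$-close system has a $C^r$-close NHIM of the same index, which contains all full orbits staying in $U$. The local stable manifold of a NHIM has codimension equal to the index. Each orbit on it is exponentially asymptotic to an orbit on the NHIM.

**(F2) Slow manifolds.** Let $\dot v=G(v,\tilde v)$, $\mu\dot{\tilde v}=\tilde G(v,\tilde v)$ be smooth. Suppose that $\tilde G(v,h(v))=0$, with $h$ smooth and $\partial_{\tilde v}\tilde G$ Hurwitz there. Over any compact set of $v$, and for small $\mu>0$, there is a locally invariant graph that attracts at a rate of order $1/\mu$. It tends to the graph of $h$ in $C^r$ as $\mu\to0$.

**(F3) Center manifolds.** Let $\dot v=\mathcal Av+\eta G(v,\eta)$ be smooth. Over any ball in the center subspace of $\mathcal A$, and for small $\eta$, there is a locally invariant graph of size $O(\eta)$ in $C^r$. Transversally to it, the flow is hyperbolic with rates bounded away from zero. The number of expanding directions is the number of eigenvalues of $\mathcal A$ with positive real part. (This form follows by cutting off $G$ outside a larger ball.)

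**Definition 2.1 (Copy of a flow).** Let $V$ be a smooth vector field on a closed manifold $M$. A *copy* of $V$ is a NHIM $\mathcal N$ with a $C^r$ diffeomorphism $(\theta,q):\mathcal N\to S^1\times M$ in which the dynamics read
$$
\dot\theta=\omega+\tau E_1(\theta,q),\qquad \dot q=\tau\big(V(q)+E_2(\theta,q)\big),\qquad \|(E_1,E_2)\|_{C^{r-1}}<\varepsilon, \tag{2.1}
$$
for constants $\tau>0$ and $\omega\ge0$. The copy is *rotating* if $\omega>\tau$. A rotating copy contains no equilibrium.

**Remark 1.** Copies survive constant rescalings of time and, by (F1), sufficiently small $C^r$ perturbations. Hence a copy for the reduced system $\dot v=G(v,h(v))$ in (F2) gives a copy for the full system when $\mu$ is small. These operations preserve the index and the property of being rotating.

## 3. Model set-up

Consider $n$ populations and $m\ge0$ resources. Put $\chi_i=1$ if node $i$ is a population and $\chi_i=0$ if it is a resource. The variable $z_i$ is the infected fraction or the pathogen concentration, respectively. The higher-order SIWS model of [5, section 3.2] is
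$$
\dot z_i=-\delta_iz_i+(1-\chi_iz_i)\Big(\sum_jb_{ij}z_j+\sum_{j\le l}b_{ijl}z_jz_l\Big) \tag{3.1}
$$
on $X=\{z\ge\mathbf 0:\chi_iz_i\le1\text{ for all }i\}$. A rate $b_{ijl}>0$ represents a hyperedge with *tail* $i$ and *heads* $j,l$. The rate $b_{ii}$ describes transmission within population $i$.

**Assumption 1.** All $\delta_i$ are positive and all rates $b_{ij},b_{ijl}$ are nonnegative. A rate vanishes whenever two of its indices, equal or not, are resources.

**Assumption 2.** The matrix $B=[b_{ij}]$ is irreducible.

These are the standing assumptions of [5]. The reproduction number is the spectral radius $R_0=\rho(D^{-1}B)$, where $D=\operatorname{diag}(\delta_i)$. If $R_0<1$, the healthy state $\mathbf 0$ is exponentially stable.

We say that (3.1) has *one hyperedge* if the only nonzero three-body rate is $\gamma=b_{i_0i_1i_2}$, where $i_0,i_1,i_2$ are distinct. The pairwise contacts are *undirected* if $b_{ij}=\beta_iA_{ij}$, with node-dependent infection rates $\beta_i>0$ and a symmetric weight matrix $A$.

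We recall the following consequences of the two assumptions [5, section 4], [8].

**(F4) Monotonicity.** The set $X$ is forward invariant and solutions are bounded. Nonzero solutions lie in its interior for $t>0$. The flow $\Phi_t$ is strongly monotone: $z<z'$ implies $\Phi_tz\ll\Phi_tz'$ for $t>0$. If $R_0<1$ and there are finitely many equilibria, then almost every solution converges to an equilibrium.

The points converging to a linearly unstable equilibrium form a null set, because they lie in countably many preimages of a local center-stable manifold.

## 4. Analytical results: equilibria and thresholds

We begin with the restrictions that one hyperedge imposes. The proof opens the feedback loop at the hyperedge, following the method of input-output characteristics of Angeli and Sontag [2].

**Theorem 4.1 (The equilibria form a chain).** *Let (3.1) have one hyperedge and satisfy Assumptions 1–2.*

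1. *There are finitely many equilibria, and they are totally ordered by $\ll$.*
2. *If $R_0<1$ and all equilibria are nondegenerate, then they are*
$$
\mathbf 0=z^{(0)}\ll z^{(1)}\ll\dots\ll z^{(2L)} \tag{4.1}
$$
*for some $L\ge0$. Those with even superscript are exponentially stable, and the others are linearly unstable.*

*Proof.* Replace the product $z_{i_1}z_{i_2}$ in the hyperedge term by a constant $u>0$. This frozen system leaves a compact box invariant, so it has an equilibrium $\zeta$, which satisfies
$$
\frac{\delta_i\zeta_i}{1-\chi_i\zeta_i}=P_i:=(B\zeta)_i+\gamma u\,[i=i_0]. \tag{4.2}
$$
By irreducibility, $\zeta\gg\mathbf 0$.

Let $\zeta'$ be a solution for some $u'\ge u$, and suppose that $c=\max_i\zeta_i/\zeta_i'>1$. At a maximizing node, the left side of (4.2) is at least $c$ times its primed value, and strictly more if the node is a population. The right side is at most $c$ times its primed value. So the node is a resource, and every node feeding it is also maximizing. Such a node exists and is a population, a contradiction. Hence $\zeta(u)$ is unique and nondecreasing in $u$.

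The Jacobian $Q$ of the frozen system is irreducible and Metzler, and
$$
(Q\zeta)_i=-\chi_i\zeta_iP_i-(1-\chi_i\zeta_i)\gamma u\,[i=i_0].
$$
Thus $Q\zeta<\mathbf 0$, and $Q$ is Hurwitz by the Perron–Frobenius theorem. It follows that
$$F(u)=\zeta_{i_1}(u)\zeta_{i_2}(u)$$
is analytic as well as semialgebraic. It is bounded, since each head is a population or a resource fed only by populations.

Nonzero equilibria of (3.1) correspond to positive fixed points of $F$. An infinite semialgebraic set of fixed points would contain an interval, forcing $F(u)\equiv u$, which is impossible. The equilibria are ordered because $\zeta$ is monotone, and the order is strict by (F4). This proves statement 1.

At a nonzero equilibrium, the Jacobian of (3.1) is $Q+pv^\top$, where
$$p=\gamma(1-\chi_{i_0}\zeta_{i_0})\mathbf e_{i_0},\qquad v=\zeta_{i_2}\mathbf e_{i_1}+\zeta_{i_1}\mathbf e_{i_2}.$$
A number $s\ge0$ is an eigenvalue exactly when
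$$
1=v^\top(sI-Q)^{-1}p=\int_0^\infty e^{-st}\,v^\top e^{Qt}p\,dt .
$$
As $s$ increases from $0$, the right side decreases from $F'(u)$ to $0$. The Jacobian is Metzler, so its spectral abscissa is an eigenvalue. It is therefore Hurwitz if $F'(u)<1$, singular if $F'(u)=1$, and unstable if $F'(u)>1$.

If $R_0<1$, then $D\zeta\le B\zeta+\gamma u\mathbf e_{i_0}$ gives $\zeta=O(u)$ and $F=O(u^2)$. So $F(u)<u$ for small and for large $u$. Nondegenerate fixed points must then alternate as claimed. ∎

Next we describe the set that separates two consecutive stable states.

**Lemma 4.2 (Thresholds).** *Let Assumptions 1–2 hold with $R_0<1$. Suppose that the equilibria of (3.1) are as in Theorem 4.1(2). For $1\le j\le L$, let $\Sigma_j$ be the set of points of $I_j=[z^{(2j-2)},z^{(2j)}]$ whose solutions converge to neither endpoint.*

1. *The set $\Sigma_j$ is compact, forward invariant and of measure zero, and no two of its points are ordered. It is the common boundary in $I_j$ of the domains of attraction of the two endpoints.*
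2. *Let $\mathcal N\subset\operatorname{int}I_j$ be a NHIM of index one without equilibria. Then $\mathcal N\subset\Sigma_j$, and its local stable manifold is a neighborhood of $\mathcal N$ in $\Sigma_j$.*

*Proof.* The interval $I_j$ is forward invariant and the two domains of attraction are open in it. So $\Sigma_j$ is compact and forward invariant. It is null by (F4) and the observation following it.

Suppose that $z<z'$ both lie in $\Sigma_j$. If a point of $[\Phi_1z,\Phi_1z']$ converged to the lower endpoint, so would $z$. If it converged to the upper endpoint, so would $z'$. Hence this interval lies in $\Sigma_j$. It has nonempty interior, a contradiction.

Consequently, the points of $I_j$ below a point of $\Sigma_j$ converge to the lower endpoint, and those above it converge to the upper endpoint. This proves statement 1.

A small local stable manifold $W^s$ of $\mathcal N$ lies in $\Sigma_j$ and has codimension one. Projection along $\mathbf 1$ onto a hyperplane is injective on $\Sigma_j$. By invariance of domain, the image of $W^s$ is open. So $W^s$ is open in $\Sigma_j$. ∎

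## 5. Prescribing the dynamics on the thresholds

The construction has three ingredients. We encode a given flow in resonant Fourier modes. We then build a positive feedback loop that sustains exactly these modes. Finally, we couple the modes through SIS saturation.

### 5.1. Resonant quadratic fields

For $\xi\in\mathbb C^N$, put $\xi_{-k}=\bar\xi_k$ and $(R_t\xi)_k=e^{\mathrm ikt}\xi_k$. A vector field $W$ on $\mathbb C^N$ is *resonant* if each $W_k$ is a linear combination of $\xi_k$ and of products $\xi_l\xi_{l'}$ with $l+l'=k$ and $0<|l|,|l'|\le N$. Such a field commutes with $R_t$.

**Lemma 5.1 (Encoding).** *Let $V$ be a smooth vector field on a closed manifold $M$. For every sufficiently large $N$, some resonant field on $\mathbb C^N$ has a copy of $V$ with index zero, $\omega=0$ and $\tau=1$. Its coordinates extend smoothly to an open set invariant under all $R_t$, on which*
$$
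\theta(R_t\xi)=\theta(\xi)+t,\qquad q(R_t\xi)=q(\xi). \tag{5.1}
$$

*Proof.* Embed $M$ in $\mathbb R^d$, and let $\pi$ be the nearest-point projection of a tubular neighborhood. The field $a\mapsto V(\pi a)-K_0(a-\pi a)$ contracts the distance to $M$ at rate $K_0$. For large $K_0$, the manifold $M$ is thus a NHIM of index zero.

Approximate this field in $C^r$ near $M$ by a polynomial field $P$ of degree at most $\Delta$, with $\Delta\ge1$. By (F1), we may assume that $P$ has a NHIM $M'$ of index zero, and that $\pi|_{M'}$ is a diffeomorphism carrying $P$ to a field within $\varepsilon/2$ of $V$ in $C^{r-1}$. Fix $K$ larger than the rate $\Gamma_1$ of $M'$, and write
$$
P_j(a)+Ka_j=\sum_{|\alpha|\le\Delta}p_{j\alpha}a^\alpha .
$$

We assign frequencies to the variables and to the monomials:
$$
k_j=2j+1\quad(1\le j\le d),\qquad k(\alpha)=(4d+4)\sum_j\alpha_j(\Delta+1)^{j-1}\quad(1\le|\alpha|\le\Delta).
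$$
These numbers are distinct, and no two are consecutive. Let $N\ge\max k(\alpha)+2d+1$, and call all other elements of $\{1,\dots,N\}$ *clock frequencies*. The numbers $1$, $2$ and $k_j-1$ are clock frequencies. So are the numbers $k(\alpha)\pm k_j$, since they exceed $2d+1$ and are not multiples of $4d+4$.

The slow variables are $\xi_1$ and the $\xi_{k_j}$, with equations
$$
\dot\xi_1=K(\xi_1-\xi_2\xi_{-1}),\qquad
\dot\xi_{k_j}=-K\xi_{k_j}+p_{j0}\,\xi_1\xi_{k_j-1}+\sum_{\alpha\ne0}p_{j\alpha}\,\xi_{k(\alpha)}\xi_{k_j-k(\alpha)} .
$$
Every other variable obeys $\mu\dot\xi_k=-\xi_k+G_k$, where $G_k$ is chosen as follows.

- If $k\ge2$ is a clock frequency, choose $l\in\{1,2\}$ so that $k-l$ is a clock frequency, and put $G_k=\xi_l\xi_{k-l}$.
- If $k=k(\mathbf e_j)$, put $G_k=\frac12(\xi_{k-k_j}\xi_{k_j}+\xi_{k+k_j}\xi_{-k_j})$.
- If $k=k(\alpha)$ with $|\alpha|\ge2$, choose $j$ with $\alpha_j>0$, and put $G_k=\xi_{k(\alpha-\mathbf e_j)}\xi_{k(\mathbf e_j)}$.

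The resulting field is resonant. List first the fast clock variables by increasing $k$, and then the monomial variables by increasing $|\alpha|$. In this order the fast subsystem is triangular with diagonal $-1$, so (F2) applies. At its equilibrium, $\xi_k=\xi_1^k$ for every clock frequency.

Write $\xi_1=\varrho e^{\mathrm i\theta}$ and $\xi_{k_j}=(a_j+\mathrm i\tilde a_j)e^{\mathrm ik_j\theta}$. The reduced system satisfies
$$\dot\theta=0,\qquad \dot\varrho=K\varrho(1-\varrho^2).$$
On $\varrho=1$ we have $\xi_{k(\alpha)}=a^\alpha e^{\mathrm ik(\alpha)\theta}$, and therefore
$$
\dot a=P(a),\qquad \dot{\tilde a}=-K\tilde a .
$$
The linearization along $\{\varrho=1,\ \tilde a=0,\ a\in M'\}$ is block triangular, with additional normal rates $-K$ and $-2K$. So this manifold is a copy of index zero, with coordinates $\theta$ and $q=\pi(a)$. These satisfy (5.1). For small $\mu$, the same functions are coordinates on the copy provided by Remark 1. ∎

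### 5.2. A positive feedback loop

We consider a chain of $J$ linear stages closed by a scalar feedback $\Psi$:
$$
\dot y_1=\delta\big(\Psi(y)-y_1\big),\qquad \dot y_i=\delta(y_{i-1}-y_i)\quad(2\le i\le J). \tag{5.2}
$$

**Lemma 5.2 (Spectrum).** *For each $N\ge1$ there are $J>2N$, $\delta>0$ and $g\gg\mathbf 0$ with $g^\top\mathbf 1=4/3$ such that the following holds. The matrix $\mathcal A$ of (5.2) with $\Psi(y)=g^\top y$ has simple eigenvalues $\pm\mathrm i,\dots,\pm\mathrm iN$ and one simple positive eigenvalue. All its other eigenvalues have negative real part.*

*Proof.* A number $s$ is an eigenvalue exactly when $\zeta=1+s/\delta$ is a root of $\zeta^J-\sum_{j=1}^Jg_j\zeta^{J-j}$, with the same multiplicity. We obtain this polynomial by moving $2N+1$ roots of $\zeta^J-1$.

Put $\delta=J/2\pi$, $\zeta_k=e^{2\pi\mathrm ik/J}$ and $s_k=\delta(\zeta_k-1)$. For fixed $k$, we have $s_k\to\mathrm ik$ as $J\to\infty$. Define
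$$
\lambda=\frac1{6\pi}\prod_{k=1}^N\frac{|s_k|^2}{k^2},\qquad
H(s)=\frac{s-\lambda}{s}\prod_{0<|k|\le N}\frac{s-\mathrm ik}{s-s_k}=1-\sum_{|k|\le N}\frac{a_k}{s-s_k}.
$$
Then $a_0=1/(6\pi)$ and $a_{-k}=\bar a_k$. For $k\ne0$, the coefficient $a_k$ is $s_k-\mathrm ik$ times a bounded factor, so $a_k\to0$ as $J\to\infty$.

Using $s-s_k=\delta(\zeta-\zeta_k)$ and $(\zeta^J-1)/(\zeta-\zeta_k)=\sum_{j=1}^J\zeta_k^{j-1}\zeta^{J-j}$, we get
$$
(\zeta^J-1)H(s)=\zeta^J-\sum_{j=1}^Jg_j\zeta^{J-j},\qquad g_j=[j=J]+\frac1\delta\sum_{|k|\le N}a_k\zeta_k^{j-1}.
$$
The $g_j$ are real, and they are all positive for large $J$. Their sum is $1+Ja_0/\delta=4/3$. The eigenvalues are $\lambda$, the numbers $\mathrm ik$ with $0<|k|\le N$, and the numbers $\delta(\zeta-1)$ for the remaining $J$th roots of unity $\zeta$. The last of these have negative real part. ∎

### 5.3. Coupling the modes by saturation

A population with recovery rate $1$ under constant infection pressure $p/2$ settles at the level $p/(2+p)$. We normalize this response as
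$$
\phi(p)=\frac{3p}{2+p},\qquad \phi(1+p)=1+\tfrac23p-\tfrac29p^2+O(p^3). \tag{5.3}
$$
The hyperedge will square it. The key property is that $\phi(1+p)^2=1+\frac43p+O(p^3)$ has no quadratic term.

**Lemma 5.3 (One threshold).** *Let $V$ be a smooth vector field on a closed manifold. Let $N$ be large enough for Lemma 5.1, and take $J,\delta$ from Lemma 5.2. There are vectors $c_1,\dots,c_{4N}\gg\mathbf 0$ with $c_l^\top\mathbf 1=1$ such that (5.2) with*
$$
\Psi=f^2,\qquad f(y)=\frac1{4N}\sum_{l=1}^{4N}\phi(c_l^\top y),
$$
*has a rotating copy of $V$ of index one in $(1/2,2)^J$.*

*Proof.* **Step 1: coordinates.** Because of the chain structure, $\mathbf e_1$ is a cyclic vector of $\mathcal A$. So the spectral projection $\mathbf u_k$ of $\delta\mathbf e_1$ for the eigenvalue $\mathrm ik$ is nonzero. We identify the center subspace $E^c$ with $\mathbb C^N$ through $\xi\mapsto\sum_{0<|k|\le N}\xi_k\mathbf u_k$.

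Since $\mathcal A\mathbf 1=\frac\delta3\mathbf e_1$ is cyclic, $\mathbf 1$ lies in no proper invariant subspace. In particular, $\mathbf 1\notin E^c$.

**Step 2: choice of weights.** Let $W$ and its copy $\mathcal N_W$ be given by Lemma 5.1. Define the real polynomial
$$
\Pi(\xi)=\sum_{k=1}^N\big(W_k(\xi)+\overline{W_k(\xi)}\big)-K\sum_{k=1}^N|\xi_k|^2 ,
$$
where $K$ is now chosen so large that the quadratic part is negative definite. Decompose $\Pi=\sum_p\Pi_p$ by frequency, so that $\Pi_p(R_t\xi)=e^{\mathrm ipt}\Pi_p(\xi)$. The last sum in $\Pi$ has frequency zero. Hence
$$
\Pi_k=W_k\qquad(1\le k\le N). \tag{5.4}
$$

By negative definiteness, there are real linear forms $\ell_0,\dots,\ell_{2N}$ on $E^c$ with
$$
\Pi=\frac43\ell_0-\frac2{9N}\sum_{l=1}^{2N}\ell_l^2 .
$$
Extend them to $\mathbb R^J$ so that they all vanish at $\mathbf 1$, and identify them with vectors. This also extends $\Pi$. Take as the $4N$ vectors
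$$
\tfrac34g+\kappa\eta\,\ell_0\pm\sqrt\kappa\,\ell_l\qquad(1\le l\le2N).
$$
The entries of each sum to $1$. Fix $\kappa>0$ so small that these vectors are strictly positive for all $\eta\in[0,1]$.

**Step 3: reduction.** Substitute $y=\mathbf 1+\eta v$. By (5.3),
$$
f(y)=1+\frac\eta2g^\top v+\eta^2\Big(\frac{2\kappa}3\ell_0(v)-\frac18(g^\top v)^2-\frac\kappa{9N}\sum_{l=1}^{2N}\ell_l(v)^2\Big)+O(\eta^3).
$$
On squaring, the terms in $(g^\top v)^2$ cancel:
$$
f(y)^2=1+\eta\,g^\top v+\eta^2\kappa\,\Pi(v)+O(\eta^3).
$$
Here and below, remainders are estimated in $C^r$ on a fixed large ball. With $\tau=\kappa\eta$, the system becomes
$$\dot v=\mathcal Av+\big(\tau\Pi(v)+O(\tau^2)\big)\delta\mathbf e_1.$$
On the center manifold of (F3), it reads
$$
\dot\xi_k=\mathrm ik\xi_k+\tau\Pi(\xi)+O(\tau^2).
$$
The near-identity substitution
$$\xi_k=\xi_k'+\tau\sum_{p\ne k}\frac{\Pi_p(\xi')}{\mathrm i(p-k)}$$
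removes all terms of order $\tau$ in the $k$th equation except $\tau\Pi_k$. Dropping the primes and using (5.4), we obtain
$$
\dot\xi_k=\mathrm ik\xi_k+\tau W_k(\xi)+O(\tau^2). \tag{5.5}
$$

**Step 4: persistence.** Let $\tau\to0$ through values with $1/\tau\in2\pi\mathbb N$. The variable $\hat\xi=R_{-t}\xi$ satisfies $\dot{\hat\xi}=\tau W(\hat\xi)+O(\tau^2)$, uniformly in $t$. Since $R_{1/\tau}$ is the identity, the time-$1/\tau$ map of (5.5) converges in $C^r$ near $\mathcal N_W$ to the time-one map of $W$.

By (F1), the former map has a NHIM $\mathcal N$ of index zero that tends to $\mathcal N_W$ in $C^r$. For small $|t|$, the image of $\mathcal N$ under the flow of (5.5) is invariant under the same map and lies in the neighborhood $U$ of (F1). It is therefore contained in $\mathcal N$. Thus $\mathcal N$ is invariant under the flow, and is a NHIM for it.

By (5.1) and (5.5), the dynamics on $\mathcal N$ are
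$$
\dot\theta=1+\tau\big(d\theta(W)+O(\tau)\big),\qquad \dot q=\tau\big(dq(W)+O(\tau)\big).
$$
For small $\tau$, this is (2.1) with $\omega=1$.

The tangential rates on $\mathcal N$ are $O(\tau)$. The rates transverse to the center manifold stay away from zero, and exactly one transverse direction is expanding. So $\mathcal N$ is a NHIM of index one in $\mathbb R^J$. In the variable $y$, it lies within $O(\eta)$ of $\mathbf 1$. ∎

### 5.4. The main result

**Theorem 5.4 (One hyperedge suffices).** *Let $L\ge1$, and let $V_1,\dots,V_L$ be smooth vector fields on closed manifolds. There is a system (3.1), satisfying Assumptions 1–2, that has one hyperedge and one resource, which is the tail of the hyperedge. It has undirected pairwise contacts, all $\delta_i=1$ and $R_0<1$, and the following statements hold.*

1. *There are exactly $2L+1$ equilibria. They are nondegenerate, ordered as in (4.1), and alternately exponentially stable and linearly unstable. Almost every solution converges to the healthy state or to one of the $L$ stable endemic states.*
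2. *For each $j$, the threshold $\Sigma_j$ contains a rotating copy $\mathcal N_j$ of $V_j$ of index one.*
3. *Every solution starting in $\Sigma_j$ near $\mathcal N_j$ is exponentially asymptotic to a solution on $\mathcal N_j$.*

*Statements 1–3 persist under all sufficiently small changes of the parameters that respect Assumption 1. The theorem also holds with the resource as a head of the hyperedge, or with no resource.*

*Proof.* The parameters $\Lambda,\mu,\sigma,\nu$ below are chosen in this order.

**Step 1: separating the levels.** Apply Lemma 5.3 to every $V_j$ with the same $N,J,\delta$. This gives functions $f_j$ and vectors $c_{jl}$. Consider (5.2) with
$$
\Psi=f^2,\qquad f(y)=\sum_{j=1}^L\Lambda^jf_j(\Lambda^{-2j}y).
$$
In the variable $y'=\Lambda^{-2j}y$, the feedback is the square of $\sum_i\Lambda^{i-j}f_i(\Lambda^{2(j-i)}y')$. By the formula for $\phi$, each term with $i\ne j$ is $O(1/\Lambda)$ in $C^r([1/2,2]^J)$. So for large $\Lambda$ there is a rotating copy of $V_j$ of index one in $\Lambda^{2j}(1/2,2)^J$, for every $j$.

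The nonnegative equilibria are the vectors $u\mathbf 1$ with
$$
u=F(u):=\Big(\sum_j\Lambda^j\phi(\Lambda^{-2j}u)\Big)^2 .
$$
The root $u=0$ is simple, since $F'(0)=0$. For $u=e^s$, the equation becomes
$$
\sum_{j=1}^L\Theta(s-2j\log\Lambda)=1,\qquad \Theta(s)=\frac{3e^{s/2}}{2+e^s}.
$$
The function $\Theta$ equals $1$ exactly at $s=0$ and $s=\log4$, with nonzero derivative. Both $\Theta$ and $\Theta'$ vanish at $\pm\infty$. For large $\Lambda$, at each $s$ all but at most one of the summands are uniformly small, together with their derivatives. Hence there are exactly $2L$ positive roots, all simple:
$$
u_{2j-1}=\Lambda^{2j}(1+o(1)),\qquad u_{2j}=\Lambda^{2j}(4+o(1)).
$$
Put $u_0=0$. For large $\Lambda$, the $j$th copy satisfies $u_{2j-2}\mathbf 1\ll y\ll u_{2j}\mathbf 1$. Fix such a $\Lambda$.

**Step 2: the network.** Introduce a tail $y_0$, relay nodes $y_1,\dots,y_J$, saturating nodes $x_{jl}$ and heads $h_1,h_2$, governed by
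$$
\begin{aligned}
\dot y_0&=-y_0+h_1h_2,\\
\dot y_i&=-y_i+(1-\sigma y_i)\big((1-\mu\delta)y_i+\mu\delta\,y_{i-1}\big), &&1\le i\le J,\\
\dot x_{jl}&=-x_{jl}+(1-x_{jl})\,\tfrac12\Lambda^{-2j}c_{jl}^\top y, &&1\le j\le L,\ 1\le l\le4N,\\
\dot h_i&=-h_i+(1-\sigma h_i)\,\frac3{4N}\sum_{j,l}\Lambda^jx_{jl}, &&i=1,2.
\end{aligned} \tag{5.6}
$$
Here $y=(y_1,\dots,y_J)$ and $0<\mu<1/\delta$.

First let $\sigma=0$. Then $\dot y_i=\mu\delta(y_{i-1}-y_i)$, so $y$ is slow. For fixed $y\ge\mathbf 0$, the subsystem in $(x,h,y_0)$ is triangular with negative diagonal. Its equilibrium is
$$
x_{jl}=\tfrac13\phi(\Lambda^{-2j}c_{jl}^\top y),\qquad h_1=h_2=f(y),\qquad y_0=f(y)^2. \tag{5.7}
$$
The reduced system, in the time $\mu t$, is that of Step 1. By Remark 1, all $L$ copies persist in (5.6) for small $\mu$.

The nonnegative equilibria of (5.6) are given by $y=u_i\mathbf 1$ and (5.7). They are nondegenerate. Indeed, the equations other than the first have an invertible triangular Jacobian in the variables other than $y_0$, and the Schur complement is $F'(u_i)-1\ne0$.

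All functions in (5.7) are strictly increasing. So for small $\mu$ the $j$th copy lies strictly between the equilibria numbered $2j-2$ and $2j$. Fix such a $\mu$.

**Step 3: restoring saturation.** For $\sigma\ge0$, every nonnegative equilibrium of (5.6) satisfies
$$
x_{jl}\le1,\qquad h_i\le3\sum_j\Lambda^j,\qquad y_J\le\dots\le y_1\le y_0=h_1h_2 .
$$
These bounds are uniform in $\sigma$. For small $\sigma>0$ there are therefore still exactly $2L+1$ nonnegative equilibria, all nondegenerate. The copies and their positions relative to the equilibria persist. Fix such a $\sigma$, also small enough that $\sigma y_i<1$ and $\sigma h_i<1$ under the above bounds.

In the variables
$$y_0,\quad \sigma y_1,\dots,\sigma y_J,\quad x_{jl},\quad \sigma h_1,\ \sigma h_2,$$
system (5.6) has exactly the form (3.1). It has all $\delta_i=1$, the single resource $y_0$, and one hyperedge.

To make $h_1$ the resource instead, delete the factor $1-\sigma h_1$, multiply $h_1h_2$ by $1-\sigma y_0$, and rescale $y_0$ in place of $h_1$. To have no resource, use both factors and rescale both variables. The system at $\sigma=0$ is unchanged and the uniform bounds still hold, with $y_0\le h_1h_2$.

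**Step 4: undirected contacts.** Number the nodes in the order just displayed. Then $B$ is lower triangular, with diagonal entries $0$ or $1-\mu\delta$. Hence $R_0<1$.

Under small parameter changes respecting Assumption 1, all equilibria in $X$ stay in a fixed compact set, and $\mathbf 0$ remains one of them. Such changes therefore preserve the number, order and nondegeneracy of the equilibria. They also preserve the copies, their positions, and the inequality $R_0<1$.

Add small positive entries below the diagonal for the three pairs of nodes in the hyperedge. Then put $b_{ji}=\nu^{i-j}b_{ij}$ for all $i>j$, with $\nu>0$ small. The matrix $A_{ij}=\nu^ib_{ij}$ is symmetric, and $b_{ij}=\beta_iA_{ij}$ with $\beta_i=\nu^{-i}$. The underlying graph is connected, so $B$ is irreducible.

Statement 1 now follows from Theorem 4.1 and (F4). Statements 2 and 3 follow from Lemma 4.2 and (F1). Finally, exponential stability and linear instability are open conditions, and neither (F4) nor Lemma 4.2 restricts the number of hyperedges. This proves persistence under all small admissible changes. ∎

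**Remark 2.** The circle factor cannot simply be dropped from the theorem. A threshold $\Sigma_j$ contains only one equilibrium, whereas a vector field with two nondegenerate zeros keeps both under small perturbations.

## 6. Examples

The parameters in Theorem 5.4 come from nested limits, so our examples are analytical.

### 6.1. Chaos on the boundary of the healthy domain

**Corollary 6.1 (Robust chaos).** *There is a system (3.1) with one hyperedge, satisfying Assumptions 1–2 and $R_0<1$, that has exactly three equilibria and the following property. The boundary of the domain of attraction of the healthy state contains an invariant four-manifold on which the flow has positive topological entropy. The property persists under small admissible changes of all parameters.*

*Proof.* Let $V$ generate the suspension flow of the automorphism $C=\begin{pmatrix}2&1\\1&1\end{pmatrix}$ of the torus $\mathbb T^2$. Its manifold has a fibration $p:M\to\mathbb R/\mathbb Z$ with $dp(V)=1$. Apply Theorem 5.4 with $L=1$, and with $\varepsilon$ so small that $dp(V+E_2)>1/2$.

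Then $p\circ q$ increases along the field (2.1). It also increases along every field on the straight homotopy from (2.1) to $(0,\tau V)$. So $S^1\times\mathbb T^2$ is a global cross-section for all these fields, and the return map of (2.1) is homotopic to $\mathrm{id}\times C$.

By Manning's theorem [16], the entropy of a continuous self-map of a closed manifold is at least the logarithm of its spectral radius on first homology. The return map thus has entropy at least $\log\frac{3+\sqrt5}2$. Return times are bounded, so the flow has positive entropy. ∎

This agrees with the convergence theorem of [5], because the threshold has measure zero. However, the absence of chaos announced there holds only for attractors of the full system, and fails for invariant sets.

### 6.2. A simplicial complex with one triangle

The network of Theorem 5.4 contains all three pairwise edges of its hyperedge. We may add the two other orientations of the hyperedge with small rates. Corollary 6.1 therefore also holds on a weighted undirected simplicial complex with exactly one triangle. Each vertex $i$ of the triangle receives the product of the other two variables at its own rate $\gamma_i>0$.

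The model of [5] allows $\gamma_i$ and $\beta_i$ to vary independently, and this freedom is necessary. Suppose that $\gamma_i/\beta_i=\bar\gamma$ at all three vertices. Then, as in Cohen and Grossberg [4], we have $\dot z_i=\beta_i(1-\chi_iz_i)\,\partial_i\mathcal U$ with
$$
\mathcal U(z)=\tfrac12z^\top Az+\bar\gamma\,z_{i_0}z_{i_1}z_{i_2}-\sum_i\frac{\delta_i}{\beta_i}\int_0^{z_i}\frac{s\,ds}{1-\chi_is}.
$$
Every solution eventually stays in a compact set on which all $\chi_iz_i<1$. There the system is the gradient of an analytic function for an analytic metric. Precompact orbits of such gradient systems converge [15, 1], so *every* solution tends to an equilibrium.

### 6.3. Many stable states with few nodes

If only equilibria are of interest, the relay nodes in (5.6) can be removed. Use one saturating node for each $j$, with infection pressure $\frac12\Lambda^{-2j}y_0$, and give the heads the pressure $3\sum_j\Lambda^jx_j$. The function $F$ is unchanged, and the equilibrium arguments in Steps 1–4 apply as before. Thus one three-body hyperedge on $L+3$ nodes can produce exactly $L$ stable endemic states, in addition to a stable healthy state.

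## 7. Conclusion and future works

A single three-body hyperedge keeps the equilibria of the SIWS model in a finite chain. Once the pairwise network may be chosen freely, the chain can be arbitrarily long. Its thresholds can also approximate any prescribed flows on closed manifolds, up to a time scale and a rotating phase. A general description of the domains of attraction must therefore allow for chaotic boundaries, even with one hyperedge and three equilibria.

Our construction uses large networks and widely different transmission rates, and it does not show that this behavior is typical. It remains open how small a chaotic network can be, and how far the ratios $\gamma_i/\beta_i$ must differ before oscillations appear. We also do not know whether, with one hyperedge, the number of stable states can grow exponentially with the number of nodes.
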